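\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Agnostic learning under heavy tails]{Gaussian proxies and agnostic learning of halfspaces under heavy tails}
\author{Claude}
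\date{Autonomous unpublished manuscript}

\begin{abstract}
Polynomial regression is the standard method for learning halfspaces to error $\opt+\eps$ from arbitrary labels. It needs light tails: Bun and Steinke showed that it fails at every degree once the tails are slightly heavier than exponential, and they asked whether other features can take the place of polynomials. We construct such features for a large class of heavy-tailed distributions, assuming no independence, symmetry or concavity. The class consists of the laws with bounded one-dimensional densities that satisfy a Poincar\'e inequality with a uniformly integrable matrix weight. It contains unknown, well-conditioned linear images of correlated stretched exponential, log-normal and power-law variables. For the first two families the running time in dimension $d$ is $d^{\eps^{-2-o(1)}}$, nearly the same as for Gaussian data. The proof rests on a dimension-free comparison theorem: such a random vector is dominated by a Gaussian in the convex order, up to an error of small covariance. We then learn a map with similar properties from unlabeled data by semidefinite programming.
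\end{abstract}

\maketitle

\section{Introduction}

Halfspaces are among the oldest models in machine learning, and they are the basic test case for learning with noisy labels. In the agnostic model \cite{KSS94}, the learner receives independent copies of a pair $(X,Y)\in\R^d\times\{\pm1\}$, and nothing is assumed about the dependence of $Y$ on $X$. Let $\mathcal H_k$ be the class of Boolean functions of $k$ affine halfspaces. The goal is a classifier $\hat h$ with
\[
\err(\hat h):=\Pp(\hat h(X)\ne Y)\le \opt+\eps,\qquad \opt:=\inf_{h\in\mathcal H_k}\err(h).
\]
With no assumption on $X$, this is computationally hard for $k=1$ and constant $\eps$, under standard conjectures \cite{Dan16,Tie23}. One therefore asks which laws of $X$ allow a running time that is polynomial in $d$ for each fixed $\eps$.

Most positive answers follow the method of Kalai, Klivans, Mansour and Servedio \cite{KKMS08}, which has two parts:
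\begin{itemize}[itemsep=3pt]
\item \emph{Approximation}: show that each halfspace is $\eps$-close, in $L^1$ of the law of $X$, to a polynomial of degree $r$.
\item \emph{Regression}: fit a polynomial of degree $r$ to the labels in $L^1$ and threshold it. This takes time $d^{O(r)}$.
\end{itemize}
For Gaussian data, $r$ is of order $\eps^{-2}$. For log-concave data, some degree independent of $d$ suffices \cite{KKMS08,KKM13}.

The method goes little further. Bun and Steinke \cite[Theorems 2 and 3]{BS15} proved that if a density on $\R$ is bounded below by a multiple of $e^{-|x|^\beta}$ with $\beta<1$, then the sign function is at positive $L^1$ distance from the space of \emph{all} polynomials. They pointed to stretched exponential, log-normal and power-law data as natural cases outside the theory, and asked whether other basis functions can learn halfspaces under such tails \cite[Section 1.1.2]{BS15}. An answer must assume something about the joint law, since a hard instance stays hard when an irrelevant heavy-tailed coordinate is appended.

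Our assumption is a \emph{weighted Poincar\'e inequality}. For a random positive semidefinite matrix $A$ defined jointly with $X$, it reads
\begin{equation}\label{eq:WPI}
\Var u(X)\le \E\ip{A\nabla u(X)}{\nabla u(X)}\qquad\text{for all smooth Lipschitz }u:\R^d\to\R.
\end{equation}
If $A=A(X)$ and $X$ has density $p$, then \eqref{eq:WPI} expresses a spectral gap for the reversible diffusion
\[
\mathrm dX_s=(A\nabla\log p+\nabla\cdot A)(X_s)\,\mathrm ds+\sqrt{2A(X_s)}\,\mathrm dW_s .
\]
A constant $A$ forces exponential tails, but a state-dependent one does not. For example, $A=I$ works for the standard Gaussian law, the Cox--Ingersoll--Ross coefficient $A=\diag(X_i)$ works for independent standard Gamma variables, and the multiplicative noise $A=\diag(X_i^2)$ works for independent standard log-normal variables.

We only require that the large eigenvalues of $A$ contribute little in each fixed direction.\footnote{Under mild regularity, every law satisfies \eqref{eq:WPI} with a weight of mean $\Cov(X)$, namely the Stein kernel of \cite{Fat19}. The real content of the assumption is thus the uniform integrability of the weight.} We say that a square-integrable $X$ satisfies $\PI(L,\tau)$ if \eqref{eq:WPI} holds with
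\begin{equation}\label{eq:PI}
A\preceq LI+D,\qquad\text{where } D\succeq0 \text{ is random and } \E D\preceq\tau I .
\end{equation}
The operator norm of $A$ may well diverge with $d$. In the log-normal example it is typically $e^{\Theta(\sqrt{\log d})}$.

\medskip
{\bf Contributions.} Our main result answers the question of Bun and Steinke for this class of laws. Throughout, $d\ge2$.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$, $k\ge1$ and $L\ge1$. Suppose that $\ip wX$ has a density bounded by $1$ for every unit vector $w$, and that $X$ satisfies $\PI(L,\tau)$ with $\tau\le10^{-8}(\eps/k)^3$. There is an algorithm which, given $(\eps,\delta,k,L)$ and samples of $(X,Y)$, returns $\hat h$ with $\err(\hat h)\le\opt+\eps$ with probability at least $1-\delta$. Its sample size and running time are $(dr)^{O(r)}\log^2(2/\delta)$, where
\[
r=O\Big(\frac{Lk^4}{\eps^2}\log\frac{2Lk}{\eps}\Big).
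\]
\end{theorem}

A density bound $M$ is reduced to $1$ by replacing $X$ with $MX$, which multiplies $L$ and $\tau$ by $M^2$. The algorithm knows neither the law of $X$ nor the weight $A$. Table~\ref{tab} lists the resulting exponents. The hypotheses cover the Gaussian law, for which statistical query algorithms have complexity $d^{\Omega(\eps^{-2})}$ \cite{DKPZ21}, and a nearly matching bound holds for all algorithms under a lattice assumption \cite{DKR23}. In this sense the power $\eps^{-2}$ in Theorem~\ref{thm:main} cannot be improved.

\begin{table}[ht]
\caption{Order of the exponent $r$ for one halfspace}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Law of $X$ & $L$ for a given $\tau$ & Exponent $r$\\
\midrule
Bounded Poincar\'e constant & $1$ & $\eps^{-2}\log(1/\eps)$\\
Gaussian image, $\E(JJ^\top)^q\preceq KI$ & $\tau^{-1/(q-1)}$ & $\eps^{-2-3/(q-1)}\log(1/\eps)$\\
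Sources with density $\propto e^{-|x|^\beta}$ & $\log^{2/\beta-1}(1/\tau)$ & $\eps^{-2}\log^{2/\beta}(1/\eps)$\\
Log-normal sources & $e^{O(\sqrt{\log(1/\tau)})}$ & $\eps^{-2}e^{O(\sqrt{\log(1/\eps)})}$\\
Power-law sources, index $\nu>2$ & $\tau^{-2/(\nu-2)-o(1)}$ & $\eps^{-2-6/(\nu-2)-o(1)}$\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.93\textwidth}{\footnotesize In the second row, $J$ is the Jacobian of the generating map and $q>1$. In the last three rows, $X$ is an unknown linear image of any number of correlated sources; see Section~\ref{sc:sources}. The density bound is assumed in the first two rows and proved in the last three. Constants depend on the parameters of the model, but not on $d$.}
\end{table}

The difficulty is that, in high dimension, a typical heavy-tailed sample point is extreme in many directions. Such points have to be moved rather than discarded, and there need not be any basis in which to clip them. We use the following replacement for clipping (Theorem~\ref{thm:proxy}). If $X$ is centered and satisfies $\PI(L,\tau)$, then for every $t>0$ there is a coupling of $X$ with $N\sim\mathcal N(0,tI)$ such that
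\begin{equation}\label{eq:key}
\Cov\big(X-\E(N\,|\,X)\big)\preceq\big(\tau+Le^{-t/L}\big)I .
\end{equation}
In words, $X$ can be viewed as a non-Gaussian observation of a Gaussian signal, in such a way that denoising barely changes any fixed linear function of $X$. We call $\E(N\,|\,X)$ a \emph{Gaussian proxy} of $X$. Our basis functions are the low-degree monomials in a learned substitute for it.

\medskip
{\bf Related Works.} Polynomial regression under log-concave and subexponential laws is studied in \cite{KKMS08,KKM13}, and in a smoothed model in \cite{CKKMS24,KW25}. These results need moment growth that makes polynomials dense. Our Section~\ref{sc:approx} is a standard argument of this kind. Other feature spaces have been used under strong structural assumptions. Blais, O'Donnell and Wimmer \cite{BOW10} handle arbitrary product measures, so heavy tails were already tractable when the coordinates are independent in a known basis. Wimmer \cite{Wim10} treats permutation-invariant laws. A different line of work obtains weaker guarantees, such as $O(\opt)+\eps$, in less time \cite{ABL17,BZ17,DKTZ20,DKM26,Zhe26}; some of it allows heavy tails \cite{BZ17,DKTZ20}. We know of no earlier algorithm that reaches $\opt+\eps$ in time $d^{O_\eps(1)}$ for the families in the last four rows of Table~\ref{tab}. For the first row, the degree bounds known from subexponential tails are at least exponential in a power of $1/\eps$.

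Exact domination by a Gaussian in the convex order holds for strongly log-concave vectors \cite{Har04} and, more generally, for subgaussian vectors \cite{vH25}. It is impossible for heavier tails. Eldan and Lehec \cite{EL14} compare norms of log-concave and Gaussian vectors with a dimension-dependent loss. The recent preprint \cite{RH26} gives another quantitative convex-order comparison, aimed at convex geometry, and also reaches a matrix inequality by a separation argument. Our proof uses the Wasserstein projection in the convex order \cite{ACJ20,GJ20}. Its description as a proximal map is due to Gozlan and Juillet \cite{GJ20}, and we rederive the part that we need. The step that appears to be new is a differential inequality for the projection distance.

Certifying moment bounds by semidefinite programs is a standard tool in robust statistics. See \cite{KSS18} for Poincar\'e laws, and \cite{DHPT25}, where certificates for subgaussian laws are obtained by comparison with a Gaussian. The iteration in Section~\ref{sc:learnproxy} is an instance of Blackwell's approachability method \cite{Bla56}.

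\medskip
{\bf Organization of the Paper.} Section~\ref{sc2} proves \eqref{eq:key}. Section~\ref{sc3} verifies the hypotheses for the families in Table~\ref{tab}. Section~\ref{sc4} describes the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sc5} states what remains open.

\section{Weighted Poincar\'e inequalities and Gaussian proxies}\label{sc2}

For integrable random vectors, write $Z\cx N$ if $\E f(Z)\le\E f(N)$ for every convex $f:\R^d\to\R$. This implies $\E Z=\E N$. We use two classical results.

\begin{theorem}[\cite{Str65,Bre91}]\label{thm:classical}
Let $N\sim\mathcal N(0,tI)$ with $t>0$.
\begin{enumerate}[label=(\roman*)]
\item (Strassen) If $Z\cx N$, there is a Markov kernel $\mathsf K$ that maps the law of $Z$ to the law of $N$ and such that $\mathsf K(Z,\cdot)$ has mean $Z$ almost surely.
\item (Brenier) If $R$ is square integrable and $(N,R)$ maximizes $\E\ip RN$ among all couplings of the two laws, then $R=\nabla f(N)$ almost surely for a convex $f:\R^d\to\R$.
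\end{enumerate}
\end{theorem}

The next definition allows an exceptional event, which costs nothing in the algorithm.

\begin{definition}\label{def:proxy}
A \emph{$(t,\eta,\alpha)$-proxy} of $X$ consists of a random vector $Z$ and an event $\mathcal E$, defined jointly with $X$, such that
\[
Z\cx\mathcal N(0,tI),\qquad \E\big[\mathbf 1_{\mathcal E}(X-Z)(X-Z)^\top\big]\preceq\eta I,\qquad\Pp(\mathcal E^c)\le\alpha .
\]
\end{definition}

By Strassen's theorem, the following statement is equivalent to \eqref{eq:key}.

\begin{theorem}\label{thm:proxy}
Let $X$ be centered and satisfy $\PI(L,\tau)$ with $L>0$. For every $t>0$ there is a Borel map $T:\R^d\to\R^d$ such that $T(X)$ is a $(t,\,\tau+Le^{-t/L},\,0)$-proxy of $X$.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the set of $\sigma(X)$-measurable vectors $Z$ with $Z\cx\mathcal N(0,I)$. It contains $0$, is convex, and is bounded in $L^2$. It is closed by Fatou's lemma, and hence weakly compact. Fix a matrix $B\succ0$, write $|x|_B^2=\ip{Bx}x$, and put
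\[
\mathcal D(t):=\min_{Z\in\sqrt t\,\mathcal K}\E|X-Z|_B^2,\qquad t\ge0 .
\]
Since $\mathcal K$ is bounded, $\mathcal D$ is continuous. We first prove that
\begin{equation}\label{eq:scalar}
\mathcal D(t)\le(\tau+Le^{-t/L})\tr B .
\end{equation}

\emph{Step 1: the form of the minimizer.} Fix $t>0$, let $Z$ be the minimizer, and set $R:=B(X-Z)$. Then $\E R=0$, and first-order optimality gives
\[
\E\ip R{Z'}\le\E\ip RZ\qquad\text{for all }Z'\in\sqrt t\,\mathcal K .
\]
Given $X$, draw $N$ from $\mathsf K(Z,\cdot)$. Then $N\sim\mathcal N(0,tI)$ and $\E(N\,|\,X)=Z$. Any other coupling $(N',R)$ of the same two laws can be realized jointly with $X$, and $Z':=\E(N'\,|\,X)$ lies in $\sqrt t\,\mathcal K$ by Jensen's inequality. As $R$ is a function of $X$,
\[
\E\ip R{N'}=\E\ip R{Z'}\le\E\ip RZ=\E\ip RN .
\]
Brenier's theorem gives $R=\nabla f(N)$ with $f$ convex. Since $R\in L^2$, the Gaussian Poincar\'e inequality shows that $f(N)\in L^2$. By the Cauchy--Schwarz inequality, $f(\lambda N)$ is then integrable for $1\le\lambda<\sqrt2$.

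Let $f^*$ be the convex conjugate of $f$. Conditioning the identity $f(N)=\ip RN-f^*(R)$ on $X$ yields
\[
\E(f(N)\,|\,X)=\ip RZ-f^*(R)\le f(Z)\le\E(f(N)\,|\,X).
\]
Both inequalities are therefore equalities. So $\E f(Z)=\E f(N)$, and $B(X-Z)\in\partial f(Z)$. The latter says that $z=Z$ attains the minimum in
\[
F(x):=\min_z\Big\{f(z)+\tfrac12|x-z|_B^2\Big\}
\]
at $x=X$. By the standard properties of Moreau envelopes, $F$ and $\frac12|\cdot|_B^2-F$ are convex, $\nabla F$ is Lipschitz, and $\nabla F(X)=R$.\footnote{Thus $\E(N\,|\,X)=X-B^{-1}\nabla F(X)$. This has the form of Tweedie's formula \cite{Efr11}, although here it is the signal, and not the noise, that is Gaussian.}

\emph{Step 2: adding a small Gaussian.} Let $G\sim\mathcal N(0,I)$ be independent of $(X,N)$, and put $F_u(x):=\E F(x+\sqrt u\,G)$ for $u>0$. Let $0<s<t$ and $\lambda:=\sqrt{1+s/t}$. Choosing $z=Z+\sqrt s\,G$ in the definition of $F(X+\sqrt s\,G)$ gives
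\[
F(X+\sqrt s\,G)-F(X)\le f(Z+\sqrt s\,G)-f(Z).
\]
Take expectations. On the left use the heat equation $\partial_uF_u=\frac12\Delta F_u$. On the right use $Z\cx N$ and $\E f(Z)=\E f(N)$. We get
\[
\frac12\int_0^s\E\Delta F_u(X)\,\mathrm du\le\E f(N+\sqrt s\,G)-\E f(N)=\E f(\lambda N)-\E f(N).
\]
By convexity, $(f(\lambda N)-f(N))/(\lambda-1)$ decreases almost surely to $\ip RN$ as $\lambda\downarrow1$. Since $(\lambda-1)/s\to1/(2t)$, monotone convergence gives
\begin{equation}\label{eq:upper}
\limsup_{s\downarrow0}\frac1s\int_0^s\E\Delta F_u(X)\,\mathrm du\le\frac1t\,\E\ip RN=\frac1t\,\E\ip RZ .
\end{equation}

\emph{Step 3: the Poincar\'e inequality.} The Hessian $H:=\nabla^2F_u(X)$ satisfies $0\preceq H\preceq B$. So the spectrum of $B^{-1/2}HB^{-1/2}$ lies in $[0,1]$, which implies $HB^{-1}H\preceq H$. Apply \eqref{eq:WPI} to each coordinate of the smooth Lipschitz map $B^{-1/2}\nabla F_u$, and sum. By \eqref{eq:PI},
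\begin{align*}
\tr\Cov\big(B^{-1/2}\nabla F_u(X)\big)&\le\E\tr(AHB^{-1}H)\le\E\tr(AH)\\
&\le L\,\E\tr H+\E\tr(DB)\le L\,\E\Delta F_u(X)+\tau\tr B .
\end{align*}
As $u\downarrow0$, $\nabla F_u\to\nabla F$ uniformly. Since $\E R=0$, the left side tends to $\E|B^{-1/2}R|^2=\mathcal D(t)$. Together with \eqref{eq:upper}, this proves
\begin{equation}\label{eq:lower}
\mathcal D(t)-\tau\tr B\le\frac Lt\,\E\ip RZ .
\end{equation}

\emph{Step 4: a differential inequality.} Since $\lambda Z\in\sqrt{t+s}\,\mathcal K$,
\[
\mathcal D(t+s)\le\E|X-\lambda Z|_B^2=\mathcal D(t)-\frac st\,\E\ip RZ+O(s^2).
\]
By \eqref{eq:lower}, the upper right derivative of $\mathcal D$ at $t$ is at most $-(\mathcal D(t)-\tau\tr B)/L$. Hence the continuous function $e^{t/L}(\mathcal D(t)-\tau\tr B)$ is nonincreasing on $[0,\infty)$. Linear test functions in \eqref{eq:WPI} give $\Cov(X)\preceq(L+\tau)I$, so its value at $0$ is at most $L\tr B$. This is \eqref{eq:scalar}.

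\emph{Step 5: one map for all directions.} Let $\mathcal S$ be the set of symmetric matrices $S$ such that $S\succeq\E(X-Z)(X-Z)^\top$ for some $Z\in\sqrt t\,\mathcal K$. For each $w$, the functional $Z\mapsto\E\ip w{X-Z}^2$ is convex and weakly lower semicontinuous. As $\mathcal K$ is convex and weakly compact, $\mathcal S$ is convex and closed.

Put $\eta:=\tau+Le^{-t/L}$ and suppose that $\eta I\notin\mathcal S$. Then some symmetric $B$ satisfies $\eta\tr B<\inf_{S\in\mathcal S}\tr(BS)$. Since $\mathcal S$ is stable under adding positive semidefinite matrices, $B\succeq0$. The strict inequality persists if we add a small multiple of $I$ to $B$, so we may take $B\succ0$. The infimum then equals $\mathcal D(t)$, which contradicts \eqref{eq:scalar}. Hence $\eta I\in\mathcal S$.
\end{proof}

The decay in $t$ cannot be faster than exponential. Let $X$ have density $\frac12e^{-|x|}$ on $\R$, which satisfies $\PI(4,0)$. If $Z\cx\mathcal N(0,t)$ and $t\ge1$, then
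\[
\E|X-Z|\ge\E(X-4t)_+-\E(Z-4t)_+\ge\tfrac12e^{-4t}-\sqrt t\,e^{-8t}\ge\tfrac14e^{-4t}.
\]

\section{Distributions with Gaussian proxies}\label{sc3}

We now derive the middle column of Table~\ref{tab}. The last column follows from Theorem~\ref{thm:main} with $\tau$ of order $\eps^3$.

\subsection{Laws with a Poincar\'e Inequality}
A law with Poincar\'e constant $C_P$ satisfies $\PI(C_P,0)$. Bounded Poincar\'e constants are preserved by products, Lipschitz images and bounded perturbations of the log-density, so this class contains many multimodal laws. By the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture (see \cite[Theorem 1.1]{BKL26}), it also contains the isotropic log-concave laws. We do not use that result elsewhere.

\subsection{Images of Gaussian Vectors}\label{sc:gen}
Let $X=\Phi(G)$, where $G\sim\mathcal N(0,I_m)$ and $\Phi:\R^m\to\R^d$ is locally Lipschitz, as in a generative network. Let $J$ be the Jacobian of $\Phi$ at $G$. The Gaussian Poincar\'e inequality for $u\circ\Phi$ is exactly \eqref{eq:WPI} with $A=JJ^\top$.

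Suppose that $\E A^q\preceq KI$ for some $q>1$. Since $a\le L+L^{1-q}a^q$ for all $a\ge0$, we have $A\preceq LI+L^{1-q}A^q$. Thus $X$ satisfies $\PI(L,KL^{1-q})$ for every $L>0$. No global Lipschitz bound on $\Phi$ is needed, and the latent dimension $m$ plays no role.

\subsection{Linear Images of Correlated Sources}\label{sc:sources}
Let $m\ge d$ and $V\sim\mathcal N(0,\Sigma)$ in $\R^m$, where $\Sigma$ has unit diagonal. For an increasing $C^1$ function $\phi$ and a matrix $U\in\R^{d\times m}$, consider
\begin{equation}\label{eq:model}
X=U\big(\phi(V_1),\dots,\phi(V_m)\big)^\top,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\quad\kappa^{-1}I\preceq UU^\top\preceq\kappa I .
\end{equation}
The sources $\phi(V_i)$ have a common law and are joined by a Gaussian copula. The learner does not know $U$, $\Sigma$ or $m$. When $m>d$, the sources are not even determined by $X$. Below, $g$ is a standard Gaussian scalar.

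\begin{proposition}\label{prop:sources}
Suppose that $\E\phi'(g)^2<\infty$ and that $\phi'(v)\ge b^{-1}e^{-b|v|}$ for some $b>0$ and all $v$. Then, for every $\lambda>0$, the vector \eqref{eq:model} satisfies
\[
\PI\big(\kappa^2\lambda,\ \kappa^2\,\E(\phi'(g)^2-\lambda)_+\big).
\]
Moreover, for every unit $w$, the density of $\ip wX$ is bounded by a constant that depends only on $b$ and $\kappa$.
\end{proposition}

\begin{proof}
Let $P:=\diag(\phi'(V_i))$. By Section~\ref{sc:gen}, \eqref{eq:WPI} holds with
\[
A=UP\Sigma PU^\top\preceq\kappa\,UP^2U^\top\preceq\kappa^2\lambda I+\kappa\,U\diag\big((\phi'(V_i)^2-\lambda)_+\big)U^\top .
\]
The last term has mean $\kappa\,\E(\phi'(g)^2-\lambda)_+\,UU^\top$, which proves the first claim.

For the second, write $V=V'+\kappa^{-1/2}V''$ with independent $V'\sim\mathcal N(0,\Sigma-\kappa^{-1}I)$ and $V''\sim\mathcal N(0,I)$. Given $V'$, the sources are independent, and the density of the $i$th one is at most
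\[
\sup_v\ b\sqrt\kappa\,e^{b|v|-\kappa(v-V_i')^2/2}\le b\sqrt\kappa\,e^{b|V_i'|+b^2/(2\kappa)}=:M_i .
\]
We use the following consequence of theorems of Rogozin and Ball \cite[Theorem 1.2]{RV15}: if the $\xi_i$ are independent with densities bounded by $1$, then $\sum_ic_i\xi_i$ has density at most $\sqrt2/|c|$. Put $a:=U^\top w$, so that $|a|\ge\kappa^{-1/2}$, and take $\xi_i=M_i\phi(V_i)$ and $c_i=a_i/M_i$. The conditional density of $\ip wX$ is then at most
\[
\frac{\sqrt2}{|a|}\Big(\sum_i\frac{a_i^2}{|a|^2}M_i^{-2}\Big)^{-1/2}\le\sqrt{2\kappa}\,\sum_i\frac{a_i^2}{|a|^2}M_i ,
\]
by convexity of $x\mapsto x^{-1/2}$. Now average over $V'$, using $\Var V_i'\le1$.
\end{proof}

It remains to find $\lambda$ with $\E(\phi'(g)^2-\lambda)_+\le\tau$ for small $\tau$. For a symmetric source with positive continuous density, $\phi$ is the odd function that matches quantiles. For $v\ge0$, the derivative $\phi'(v)$ equals the Gaussian hazard rate at $v$, which is $\asymp1+v$, divided by the hazard rate of the source at $\phi(v)$.

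\subsubsection{Stretched Exponential Sources}
Let the density be proportional to $e^{-|x|^\beta}$ with $0<\beta<1$. At $x\ge0$, the hazard rate is $\asymp(1+x)^{\beta-1}$, and minus the logarithm of the tail is $\asymp(1+x)^\beta$. Hence $1+|\phi(v)|\asymp(1+|v|)^{2/\beta}$ and $\phi'(v)\asymp(1+|v|)^{2/\beta-1}$. We may take $\lambda=O(\log^{2/\beta-1}(1/\tau))$. With $U=\Sigma=I$, this is the main example in \cite{BS15} for which polynomial approximation fails.

\subsubsection{Log-Normal Sources}
Here $\phi(v)=e^v$, and
\[
\E(e^{2g}-\lambda)_+\le\E\big[e^{2g}\mathbf 1_{\{2g>\log\lambda\}}\big]=e^2\,\Pp\big(g>\tfrac12\log\lambda-2\big).
\]
We may take $\lambda=\exp(O(\sqrt{\log(1/\tau)}))$.

\subsubsection{Power-Law Sources}
Let the density be proportional to $(1+|x|)^{-1-\nu}$ with $\nu>2$. The hazard rate is $\nu/(1+x)$, so $\phi'(v)\asymp(1+|v|)(1+|\phi(v)|)$. By H\"older's inequality, $\E\phi'(g)^{2q}<\infty$ whenever $1<q<\nu/2$. We may take $\lambda=O(\tau^{-1/(q-1)})$ for any such $q$.

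\smallskip
In all three cases, the expression for $\phi'$ also gives the lower bound required in Proposition~\ref{prop:sources}.

\subsection{Noise, Random Scales and Contamination}\label{sc:closure}
Proxies survive three operations that can destroy a Poincar\'e inequality.

\begin{proposition}\label{prop:closure}
Let $T(X_0)$ be a $(t,\eta,0)$-proxy of $X_0$.
\begin{enumerate}[label=(\roman*)]
\item If $X_0=X+X'$ with $\E(X'\,|\,X)=0$, then $X$ has a $(t,\eta,0)$-proxy.
\item If $\xi>0$ is a scalar independent of $X_0$ and $\Pp(\xi>b)\le\alpha$, then $\xi X_0$ has a $(b^2t,b^2\eta,\alpha)$-proxy.
\item Every law within total variation distance $\alpha$ of that of $X_0$ has a $(t,\eta,\alpha)$-proxy.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take $Z=\E(T(X_0)\,|\,X)$. Then $X-Z=\E(X_0-T(X_0)\,|\,X)$, and both requirements follow from Jensen's inequality. For (ii), take $\mathcal E=\{\xi\le b\}$ and $Z=\mathbf 1_{\mathcal E}\,\xi T(X_0)$, and note that $cT(X_0)\cx\mathcal N(0,b^2tI)$ for every $c\in[0,b]$. For (iii), use a maximal coupling with $Z=T(X_0)$ and $\mathcal E=\{X=X_0\}$.
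\end{proof}

\section{Agnostic learning}\label{sc4}

The algorithm first learns a map $\hat T$ from unlabeled data, and then runs polynomial regression on $(\hat T(X),Y)$. Running times count arithmetic operations.

\subsection{Learning a Proxy}\label{sc:learnproxy}
We do not try to enforce the convex order itself. We keep only a consequence of it that a semidefinite program can express.

\begin{proposition}\label{prop:learn}
Suppose that $X$ has a $(t,\eta,\alpha)$-proxy, with $0<\eta\le t$ and $0<\alpha\le1/2$, and let $r\ge1$ be an integer. Using time and unlabeled samples polynomial in $(d+2r+1)^r$, $1/\alpha$ and $t/\eta$, one can construct a map $\hat T:\R^d\to\R^d$ that can be evaluated in the same time. With probability at least $0.95$, there is a set $S\subseteq\R^d$ such that, for a fresh $X$ and every unit $w$,
\begin{equation}\label{eq:That}
\begin{gathered}
\Pp(X\notin S)\le8\alpha,\qquad\E\big[\mathbf 1_{\{X\in S\}}\ip w{X-\hat T(X)}^2\big]\le4\eta,\\
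\E\ip w{\hat T(X)}^{2r}\le4\,(2r-1)!!\,t^r .
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
After rescaling, we may assume that $t=1$ and $\eta\le1$. Put $\rho_0:=(d+2r+1)^r$ and $\rho:=\rho_0/\alpha$. For $G\sim\mathcal N(0,I)$ and $j\le r$ we have $\E|G|^{2j}\le(d+2r)^j$, and hence $\E(1+|G|^2)^r\le\rho_0$.

\emph{Step 1: the choices available at a point.} Let $\mathcal L$ be the set of linear functionals $\ell$ on polynomials of degree at most $2r$ in $z\in\R^d$ such that
\[
\ell(1)=1,\qquad\ell(p^2)\ge0\ \text{ if }\deg p\le r,\qquad\ell\big((1+|z|^2)^r\big)\le\rho .
\]
The moment matrix of each $\ell\in\mathcal L$ is positive semidefinite with trace at most $\rho$, so $\mathcal L$ is a compact spectrahedron. Define
\[
m_\ell:=\ell(z),\qquad M_\ell:=\ell\big(z^{\otimes r}(z^{\otimes r})^\top\big)\succeq0,\qquad\Gamma:=\E\,G^{\otimes r}(G^{\otimes r})^\top .
\]
Then $|m_\ell|^2\le\ell(|z|^2)\le\rho$ and $\tr M_\ell\le\rho$. For real $a$, the univariate polynomial $s^{2r}-a^{2r}-2ra^{2r-1}(s-a)$ is nonnegative, so it is a sum of squares of polynomials of degree at most $r$. Taking $s=\ip wz$ and $a=\ip w{m_\ell}$ and applying $\ell$ gives
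\begin{equation}\label{eq:jensen}
\ip w{m_\ell}^{2r}\le\ip{w^{\otimes r}}{M_\ell\,w^{\otimes r}} .
\end{equation}

A point $x$ can always be \emph{dropped}. If $|x|\le2\sqrt\rho$, it can instead be \emph{kept} with any $\ell\in\mathcal L$. We assign to these choices the block-diagonal cost matrices
\[
\C=\diag(1,0,0)\qquad\text{and}\qquad\C=\diag\big(0,\ (x-m_\ell)(x-m_\ell)^\top,\ M_\ell\big),
\]
respectively. The budget is $\C^\circ:=\diag(3\alpha,\eta I,\Gamma)$. Every cost matrix is positive semidefinite with trace at most $10\rho$, and $\tr\C^\circ\le3\rho$. Thus $\|\C-\C^\circ\|\le13\rho$, where $\|\cdot\|$ is the Frobenius norm.

\emph{Step 2: the budget can be met.} Let $(Z,\mathcal E)$ be the proxy, and let $\ell^*$ be integration against the Strassen kernel $\mathsf K(Z,\cdot)$. Then $m_{\ell^*}=Z$, and $\E\,\ell^*(p)=\E p(G)$ for all polynomials $p$. By Markov's inequality,
\[
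\Pp(\ell^*\notin\mathcal L)\le\rho_0/\rho=\alpha,\qquad\Pp\big(\mathcal E\cap\{|X-Z|^2>\rho\}\big)\le d\eta/\rho\le\alpha .
\]
On the event $\mathcal E\cap\{\ell^*\in\mathcal L\}\cap\{|X-Z|^2\le\rho\}$ we have $|X|\le2\sqrt\rho$. Keep $X$ with $\ell^*$ on this event, and drop it otherwise. The resulting random cost $\C^*$ satisfies $\E\C^*\preceq\C^\circ$.

For a block-diagonal $\Lambda\succeq0$, let $\C(x;\Lambda)$ be the cost of a choice at $x$ that minimizes $\tr(\Lambda\C)$ up to an additive error $1$. Finding it amounts to minimizing a convex quadratic function over $\mathcal L$, which the ellipsoid method does deterministically in polynomial time \cite{GLS88}.\footnote{The Gaussian expectation is an interior point of $\mathcal L$. Its moment matrix is a positive definite integer matrix of size and trace at most $\rho_0$, so its least eigenvalue is at least $\rho_0^{-\rho_0}$. This gives the inner radius that the method needs. The output can be taken rational, of polynomial size.} Pointwise, $\tr(\Lambda\C(X;\Lambda))\le\tr(\Lambda\C^*)+1$. Therefore
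\begin{equation}\label{eq:blackwell}
\E\tr\big(\Lambda(\C(X;\Lambda)-\C^\circ)\big)\le1\qquad\text{for every such }\Lambda .
\end{equation}

\emph{Step 3: the iteration.} Draw $X_1,\dots,X_n$ with $n:=\lceil(540\rho/(\alpha\eta))^2\rceil$. Starting from $\Lambda_1:=0$, set
\[
\Delta_j:=\C(X_j;\Lambda_j)-\C^\circ,\qquad\Lambda_{j+1}:=(\Lambda_j+\Delta_j)_+ ,
\]
where $(\cdot)_+$ is the positive part of a symmetric matrix. We only use that
\[
\Lambda_{j+1}\succeq0,\qquad\Lambda_{j+1}\succeq\Lambda_j+\Delta_j,\qquad\|\Lambda_{j+1}\|^2\le\|\Lambda_j+\Delta_j\|^2+1,
\]
so an approximation of the positive part from above is enough. Expanding the square and using \eqref{eq:blackwell}, we get $\E\|\Lambda_{n+1}\|^2\le n(3+169\rho^2)\le172n\rho^2$. Also, $\sum_{j\le n}\Delta_j\preceq\Lambda_{n+1}$.

Write $\E_X$ for expectation over a fresh $X$, and put
\[
\Xi:=\sum_{j\le n}\big(\E_X\C(X;\Lambda_j)-\C^\circ-\Delta_j\big).
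\]
This is a sum of martingale differences, so $\E\|\Xi\|^2\le169n\rho^2$. We have
\[
\frac1n\sum_{j\le n}\E_X\C(X;\Lambda_j)\preceq\C^\circ+\frac{\|\Lambda_{n+1}\|+\|\Xi\|}{n}\,I,
\]
and the last fraction has mean at most $27\rho/\sqrt n\le\alpha\eta/20$. With probability at least $0.95$ it is at most $\alpha\eta$, in which case
\begin{equation}\label{eq:avg}
\frac1n\sum_{j\le n}\E_X\C(X;\Lambda_j)\preceq\diag(4\alpha,\ 2\eta I,\ \Gamma+I).
\end{equation}

\emph{Step 4: the map.} Let $\mathcal J(x)$ be the set of $j\le n$ for which the choice made under $\Lambda_j$ keeps $x$, and let $m_j(x)$ be the corresponding vector $m_\ell$. Put $S:=\{x:|\mathcal J(x)|\ge n/2\}$, and define
\[
\hat T(x):=\frac1{|\mathcal J(x)|}\sum_{j\in\mathcal J(x)}m_j(x)\quad\text{for }x\in S,\qquad\hat T(x):=0\quad\text{for }x\notin S .
\]
The first block of \eqref{eq:avg} and Markov's inequality give $\Pp(X\notin S)\le8\alpha$. By convexity,
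\begin{align*}
\mathbf 1_{\{x\in S\}}\ip w{x-\hat T(x)}^2&\le\frac2n\sum_{j\in\mathcal J(x)}\ip w{x-m_j(x)}^2,\\
\ip w{\hat T(x)}^{2r}&\le\frac2n\sum_{j\in\mathcal J(x)}\ip w{m_j(x)}^{2r}.
\end{align*}
By the second block of \eqref{eq:avg}, the first line has mean at most $4\eta$. By \eqref{eq:jensen} and the third block, the second line has mean at most $2\ip{w^{\otimes r}}{(\Gamma+I)w^{\otimes r}}=2((2r-1)!!+1)$. This proves \eqref{eq:That}.
\end{proof}

\subsection{Polynomial Approximation}\label{sc:approx}
Define the concentration function
\[
Q(\gamma):=\sup_{|w|=1,\ \theta\in\R}\Pp\big(|\ip wX-\theta|\le\gamma\big).
\]
Covering an interval by shorter ones shows that $Q(c\gamma)\le\lceil c\rceil Q(\gamma)$ for $c>0$.

\begin{proposition}\label{prop:approx}
Suppose that $Q(\gamma)\le\alpha$, and that $\hat T$ satisfies \eqref{eq:That} with $\eta=\alpha\gamma^2$ and $r\ge4k^2t/\gamma^2+\log(1/\alpha)$. Then for every $h\in\mathcal H_k$ there is a polynomial $p$ of degree less than $2r$ such that
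\[
\E\big|h(X)-p(\hat T(X))\big|\le40k\alpha .
\]
\end{proposition}

\begin{proof}
Write $h(x)=\bar h(Wx)$, where $W$ has unit rows $w_1,\dots,w_k$, and where $\bar h:\R^k\to\{\pm1\}$ depends only on the signs of $s_1-\theta_1,\dots,s_k-\theta_k$. Let $\zeta\in\R^k$ be independent of $X$, with independent coordinates that have the Jackson density
\[
\chi(s):=\frac3{8\pi}\Big(\frac{\sin(s/4)}{s/4}\Big)^4 .
\]
Then $\E\zeta_j^2=12$, so $\E|\zeta_j|\le4$. Put $\tilde h(s):=\E\bar h(s+\gamma\zeta)$.

If $\bar h(WX)\ne\bar h(W\hat T(X)+\gamma\zeta)$, then one of the following occurs:
\begin{itemize}
\item $X\notin S$;
\item $X\in S$ and $|\ip{w_j}{X-\hat T(X)}|>\gamma$ for some $j$;
\item $|\ip{w_j}X-\theta_j|\le\gamma(1+|\zeta_j|)$ for some $j$.
\end{itemize}
These events have probabilities at most $8\alpha$, $4k\alpha$ and $k\alpha\,\E(2+|\zeta_1|)\le6k\alpha$. Hence
\begin{equation}\label{eq:smooth}
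\E\big|h(X)-\tilde h(W\hat T(X))\big|\le36k\alpha .
\end{equation}

The Fourier transform of $\chi$ is supported in $[-1,1]$. Bernstein's inequality in $L^1$ \cite[Chapter 11]{Boa54} therefore gives $\|\chi^{(j)}\|_1\le\|\chi\|_1=1$ for all $j$. So every partial derivative of $\tilde h$ of order $2r$ is bounded by $\gamma^{-2r}$. If $q$ is the Taylor polynomial of $\tilde h$ at $0$ of degree $2r-1$, then
\[
|\tilde h(s)-q(s)|\le\frac{(|s_1|+\dots+|s_k|)^{2r}}{\gamma^{2r}(2r)!}.
\]
By \eqref{eq:That} and Minkowski's inequality,
\[
\E\big|(\tilde h-q)(W\hat T(X))\big|\le\frac{4k^{2r}t^r(2r-1)!!}{\gamma^{2r}(2r)!}=\frac4{r!}\Big(\frac{k^2t}{2\gamma^2}\Big)^r\le4\Big(\frac e8\Big)^r\le4e^{-r}\le4\alpha .
\]
Combine this with \eqref{eq:smooth}, and take $p(z):=q(Wz)$.
\end{proof}

\subsection{Regression}
We can now state the guarantee in its general form.

\begin{theorem}\label{thm:general}
Let $\eps,\delta\in(0,1)$, $\alpha:=\eps/(100k)$ and $0<\gamma\le\sqrt t$. Suppose that $Q(\gamma)\le\alpha$ and that $X$ has a $(t,\alpha\gamma^2,\alpha)$-proxy. Given these parameters, one can find $\hat h$ with $\err(\hat h)\le\opt+\eps$ with probability at least $1-\delta$. The sample size and running time are $(dr)^{O(r)}\log^2(2/\delta)$, where
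\[
r:=\big\lceil4k^2t/\gamma^2+\log(1/\alpha)\big\rceil .
\]
\end{theorem}

\begin{proof}
One \emph{run} proceeds as follows. Construct $\hat T$ by Proposition~\ref{prop:learn} with $\eta=\alpha\gamma^2$. Since $1/\alpha\le e^r$ and $t/\eta\le re^r$, this takes time $(dr)^{O(r)}$. Then draw $n'$ labeled examples and apply the regression of \cite{KKMS08}. That is, find by linear programming a polynomial $\hat p$ of degree less than $2r$ that minimizes $\sum_i|\hat p(\hat T(X_i))-Y_i|$. Output $\hat h:=\sgn(\hat p\circ\hat T-\vartheta)$, where $\vartheta\in[-1,1]$ minimizes the empirical error.

Condition on a map $\hat T$ that satisfies \eqref{eq:That}. A uniformly random $\vartheta$ misclassifies the $i$th example with probability at most $\frac12|\hat p(\hat T(X_i))-Y_i|$. So the empirical error of $\hat h$ is at most half the empirical $L^1$ loss of any polynomial of degree less than $2r$. For $h\in\mathcal H_k$ and $p$ as in Proposition~\ref{prop:approx}, the expected empirical error is therefore at most
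\[
\tfrac12\E\big|p(\hat T(X))-Y\big|\le\err(h)+20k\alpha=\err(h)+\eps/5 .
\]
Thresholds of polynomials of degree less than $2r$ in $\hat T(x)$ have VC dimension at most $(d+1)^{2r}$. With $n'=O((d+1)^{2r}/\eps^2)$, the expected maximal deviation between their empirical and true errors is at most $\eps/20$. Hence $\E\err(\hat h)\le\opt+\eps/4$.

The class $\mathcal H_k$ contains the constants, so $\opt\le1/2$. Markov's inequality gives
\[
\Pp\big(\err(\hat h)\le\opt+\eps/2\big)\ge\frac{\eps/4}{\opt+\eps/2}\ge\frac\eps4 .
\]
Thus a run reaches error $\opt+\eps/2$ with probability at least $0.95\,\eps/4$. Perform $O(\eps^{-1}\log(2/\delta))$ independent runs, so that one of them does so with probability at least $1-\delta/2$. By Hoeffding's inequality, $O(\eps^{-2}\log(2/(\eps\delta)))$ fresh examples estimate all their errors within $\eps/4$ with probability at least $1-\delta/2$. Return the classifier with the smallest estimate.
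\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\alpha:=\frac{\eps}{100k},\qquad\gamma:=\frac\alpha2,\qquad\eta:=\alpha\gamma^2=\frac{\alpha^3}4,\qquad t:=L\log\frac{3L}\eta .
\]
The density bound gives $Q(\gamma)\le\alpha$. We also have $\gamma\le\sqrt t$, $\tau\le\eta/3$ and $Le^{-t/L}=\eta/3$. By Theorem~\ref{thm:proxy}, $X-\E X$ has a $(t,2\eta/3,0)$-proxy $Z$.

At the start of each run, compute the mean $\bar x$ of $\lceil120dL/\eta\rceil$ fresh samples. Since $\Cov(X)\preceq2LI$, Markov's inequality gives $|\bar x-\E X|^2\le\eta/3$ with probability at least $0.95$. Fix such an $\bar x$. As $X-\E X-Z$ is centered, $Z$ is a $(t,\eta,0)$-proxy of $X-\bar x$. Translation changes neither $Q$ nor $\mathcal H_k$, so the analysis of a run in Theorem~\ref{thm:general} applies to $(X-\bar x,Y)$. The run succeeds with probability at least $0.9\,\eps/4$, and we repeat and validate as before. Finally,
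\[
r=\Big\lceil\frac{16k^2L}{\alpha^2}\log\frac{12L}{\alpha^3}+\log\frac1\alpha\Big\rceil=O\Big(\frac{Lk^4}{\eps^2}\log\frac{2Lk}\eps\Big).\qedhere
\]
\end{proof}

Theorem~\ref{thm:general} also covers laws without a finite mean. Let $X_0$ be any centered vector from Table~\ref{tab}, scaled to have density bound $1$. Let $X=\xi X_0$, where $\xi>0$ is an independent scalar with an arbitrary fixed law. Choose $0<a\le b$ with $\Pp(\xi\notin[a,b])\le\alpha/2$, and put $\gamma:=a\alpha/4$. Then $Q(\gamma)\le\alpha/2+2\gamma/a=\alpha$. By Theorem~\ref{thm:proxy}, $X_0$ has a $(t,\alpha\gamma^2/b^2,0)$-proxy with $t\ge1$ independent of $d$. Proposition~\ref{prop:closure}(ii) then supplies the proxy that Theorem~\ref{thm:general} requires, and the running time is again polynomial in $d$ for fixed $k$ and $\eps$.

\section{Conclusion}\label{sc5}

Heavy tails rule out approximation of halfspaces by polynomials in the data, but polynomials in a learned transformation of the data can still succeed. A Poincar\'e inequality with a uniformly integrable weight guarantees that such a transformation exists, and a semidefinite relaxation finds one without knowledge of the distribution. This gives agnostic learners with error $\opt+\eps$ for dependent, heavy-tailed data in unknown coordinates.

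Three questions remain. First, our learner is improper, and we do not give a proper one. Second, we do not know whether the additional powers of $1/\eps$ in the second and fifth rows of Table~\ref{tab} are necessary. Third, we do not know whether bounded covariance and bounded one-dimensional densities alone, with no functional inequality, allow agnostic learning in time $d^{O_\eps(1)}$.

\end{document}
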